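# The Backpropagation Cost of Many Constraints: Tight Bounds for the Average Penalty and a Sketching Method for the Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ constraints, a step of dynamic barrier gradient descent needs about $m$ backward passes, whereas a step on a fixed linear combination of the losses needs one. We ask how much of this overhead is unavoidable. The objective and constraints may be non-convex and have Lipschitz gradients, and the constraint gradients are bounded. We count exact Jacobian–vector and vector–Jacobian products and treat other computation as free. The goal is a penalty KKT score of at most $\epsilon^2$.

When the penalty is the average violation, we show that the dimension-free complexity for small $\epsilon$ is $\Theta(\min\{m^{1/4}\epsilon^{-2},\epsilon^{-7/3}\})$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. When the penalty is the largest violation, the same lower bound holds, and a randomized method uses $\tilde O(\min\{m^{2/5}\epsilon^{-2},\epsilon^{-22/9}\})$ products. This drops to $\tilde O(\epsilon^{-2})$ for affine constraints. For the largest violation with nonlinear constraints, the gap between the bounds remains open.

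## 1 Introduction

Several training goals can be balanced either by weighting them or by turning all but one into constraints. Gong, Liu and Liu (2021) make the case for constraints. Their dynamic barrier method chooses the weights at each step from a quadratic program, and it drives a KKT score to zero without convexity. Their Section 7 extends the method to $m$ constraints, with small $m$ in mind.

The difficulty with large $m$ is that the quadratic program needs every constraint gradient. For losses that share a network, a backward pass yields only one linear combination of these gradients. Automatic weighting therefore seems to cost a factor of $m$. Solving the program iteratively avoids this factor, but standard solvers then raise the total cost from order $\epsilon^{-2}$ to order $\epsilon^{-3}$.

We show that the necessary overhead is much smaller than either estimate, although it is still polynomial. The table gives the number of passes under Assumption 2.1, for small $\epsilon$ and fixed problem constants.

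| | Average penalty | Maximum penalty |
|---|---|---|
| Full Jacobian at every step | $m\epsilon^{-2}$ | $m\epsilon^{-2}$ |
| Standard first-order inner solver | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| **Our upper bounds** | $\min\{m^{1/4}\epsilon^{-2},\epsilon^{-7/3}\}$ | $\tilde O(\min\{m^{2/5}\epsilon^{-2},\epsilon^{-22/9}\})$ |
| **Our lower bound** | $\min\{m^{1/4}\epsilon^{-2},\epsilon^{-7/3}\}$ | $\min\{m^{1/4}\epsilon^{-2},\epsilon^{-7/3}\}$ |

Each barrier subproblem is essentially a matrix game. Solving all of them from scratch at the optimal deterministic rate for such games (Karmarkar et al., 2026) would give the exponent $8/3$. Both of our algorithms go below this by sharing information between subproblems. The lower bound must therefore control what an algorithm can carry from one subproblem to the next. We do so through a lemma on solving many linear systems with a common matrix.

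## 2 Background and Related Works

**Penalties and the KKT score.** Consider

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad g_i(\theta)\le 0,\quad i\in[m].$$

Thresholds and the penalty coefficient are absorbed into $g=(g_1,\dots,g_m)$, whose Jacobian is $J$. Put

$$\mathrm{pen}(\theta)=\max_{\lambda\in\Lambda}\lambda^\top g(\theta),\qquad P=f+\mathrm{pen}.$$

The *average penalty* $\frac1m\sum_i[g_i]_+$ has $\Lambda=[0,1/m]^m$. The *maximum penalty* $[\max_i g_i]_+$ has $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$.

**Assumption 2.1.** The gradients of $f$ and of each $g_i$ are $L/2$-Lipschitz, $\|\nabla g_i\|\le G$ everywhere, and $P(0)-\inf P\le\Delta$. These constants are known.

For $\lambda\in\Lambda$, define

$$K(\theta,\lambda)=\|\nabla f(\theta)+J(\theta)^\top\lambda\|^2+L\big(\mathrm{pen}(\theta)-\lambda^\top g(\theta)\big).\tag{1}$$

For $m=1$, this is the score in Theorem 3.2 of Gong et al. (2021), with barrier $\phi=Lg$ and unit penalty coefficient. We call $(\theta,\lambda)$ an *$\epsilon$-point* if $K(\theta,\lambda)\le\epsilon^2$.

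At an $\epsilon$-point, the Lagrangian gradient has norm at most $\epsilon$, and $\sum_i\lambda_i[-g_i]_+\le\epsilon^2/L$. If also $2\lambda\in\Lambda$, then $\mathrm{pen}\le2\epsilon^2/L$, so the point is approximately KKT. Without such a margin, it may be an infeasible, approximately stationary point of $P$. Our theorems concern (1) and need no constraint qualification.

**Cost model.** A *pass* takes $(\theta,u,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^m$ and returns

$$f(\theta),\quad\nabla f(\theta),\quad g(\theta),\quad J(\theta)u,\quad J(\theta)^\top y.$$

Automatic differentiation provides these at a constant multiple of the cost of evaluating $(f,g)$. We count only passes. Storing matrices and solving explicitly given convex problems are free.

**Constrained and composite optimization.** Exact penalty methods need $O(\epsilon^{-2})$ full Jacobians (Cartis et al., 2011). Drusvyatskiy and Paquette (2019) obtain $\tilde O(\epsilon^{-3})$ products for a larger class, in which only operator norms are controlled. By duality, their prox-gradient measure is at most $\sqrt2\,\epsilon$ at an $\epsilon$-point. Cao et al. (2025) analyze the discrete dynamic barrier method with one lexicographic constraint. Liu et al. (2023) and Chen et al. (2026) address the cost of $m$ backward passes in multi-task learning.

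**Matrix games and preconditioning.** Karmarkar et al. (2025, 2026) solve ball–simplex games in $\tilde O(\epsilon^{-2/3})$ products, matching the deterministic lower bound of Kornowski and Shamir (2025). We borrow their principle that a failed step improves a matrix model in Frobenius norm. The rank-one update goes back to Broyden (1965). We also use lazy derivative updates (Doikov et al., 2023), sketched preconditioners (Rokhlin and Tygert, 2008), and randomly shifted rounding (Saks and Zhou, 1999). Our increasing weights are in the spirit of width reduction (Christiano et al., 2011).

**Lower bounds.** We build on the hidden chain of Carmon et al. (2020) and the random matrix conditioning of Braverman et al. (2020). Dereziński et al. (2026) determine the randomized complexity of one linear system, whereas we need a bound for many systems together. Wu et al. (2026) and Pan et al. (2026) study general non-convex–concave problems, without the componentwise structure of Assumption 2.1.

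## 3 Main Results

Throughout, Assumption 2.1 holds, and

$$N=L\Delta/\epsilon^2\ge1,\qquad \Gamma=G/\epsilon\ge1.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 The Average Penalty

Let $T_{\rm avg}=\min\{m^{1/4},\Gamma^{1/3}\}$.

**Theorem 3.1.** *For the average penalty, a deterministic algorithm finds an $\epsilon$-point in $O(NT_{\rm avg}+T_{\rm avg}^4)$ passes.*

The algorithm solves the barrier subproblem with a stored model of $J$, and corrects the model when a trial step exposes a large error.

**Theorem 3.2.** *Assume $N\ge CT_{\rm avg}^3$, and fix either penalty. Suppose a randomized algorithm makes at most $Q$ passes and returns an $\epsilon$-point with probability at least $1/2$ on every instance, in every dimension. Then $Q\ge cNT_{\rm avg}$.*

The condition on $N$ holds whenever $\epsilon\le cL\Delta/G$. Under that condition, the complexity for the average penalty is

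$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\big\{m^{1/4},(G/\epsilon)^{1/3}\big\}\Big),$$

with or without randomization.

### 3.2 The Maximum Penalty

With the maximum penalty, a different small group of constraints may matter at each step. A correction learned for one group need not help with the next. We therefore multiply $J$ by a Gaussian matrix, which approximately preserves the geometry of all groups at once.

Let $T_{\max}=\min\{m^{2/5},\Gamma^{4/9}\}$. The notation $\tilde O$ hides powers of $\log(2mdN\Gamma/\delta)$.

**Theorem 3.3.** *For the maximum penalty and any $\delta\in(0,1)$, a randomized algorithm finds an $\epsilon$-point with probability at least $1-\delta$ using*

*i) $\tilde O(NT_{\max}+T_{\max}^{5/2})$ passes in general;*

*ii) $\tilde O(N+\min\{m,\Gamma^2\})$ passes if every $g_i$ is affine.*

Thus affine constraints leave the unconstrained exponent $2$ unchanged. By Theorem 3.2, sufficiently many curved constraints raise it to at least $7/3$. Taking $f=h_0$ and $g_i=h_i-h_0$ shows that the theorem also covers the worst-group loss $\max_i h_i$, for smooth Lipschitz losses $h_i$.

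## 4 Conclusion

For the average penalty, the worst-case price of choosing $m$ weights automatically is a factor $m^{1/4}$ in passes, capped at $(G/\epsilon)^{1/3}$. For the maximum penalty with polynomially many constraints and variables, the worst-case randomized exponent lies in $[7/3,22/9]$, and we have not determined it. Our algorithms use exact derivatives and substantial linear algebra, so the results do not establish a gain in running time.

## 5 Proofs

Replacing every function $F$ by $(L/\epsilon^2)F(\epsilon\theta/L)$ reduces the problem to $L=\epsilon=1$, $G=\Gamma$ and $\Delta=N$. We use this normalization below.

### 5.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Let $T=\lceil T_{\rm avg}\rceil$. At the current iterate $\theta$, set

$$a=\nabla f(\theta),\qquad A=J(\theta)/\sqrt m,\qquad b=g(\theta)/\sqrt m.$$

Consider the game

$$\ell(v,y)=a^\top v+y^\top(b+Av)-\mathrm{pen}(\theta)$$

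on $\mathcal U=\{\|v\|\le1\}\times[0,m^{-1/2}]^m$. Its operator is $F(v,y)=(a+A^\top y,-b-Av)$. For a matrix $B$, write $F_B(v,y)=(B^\top y,-Bv)$. We store a model $B$ of $A$ and put $E=A-B$.

**1) Inner iteration.** Start at $u=0$, and let $\Pi$ be the projection onto $\mathcal U$. Solve

$$\tilde u=\Pi\big(u-T^{-1}[F(u)+F_B(\tilde u-u)]\big).$$

Since $F_B$ is skew, this is a strongly monotone variational inequality. It has a unique solution and is explicit once $F(u)$ is known.

Put $\zeta=(\zeta_v,\zeta_y)=\tilde u-u$. Accept the trial if $\|F_E\zeta\|\le T\|\zeta\|$, and then move to $u^+=\Pi(u-F(\tilde u)/T)$.

Otherwise, $\|E\zeta_v\|>T\|\zeta_v\|$ or $\|E^\top\zeta_y\|>T\|\zeta_y\|$. Add $E\zeta_v\zeta_v^\top/\|\zeta_v\|^2$ to $B$ in the first case, or $\zeta_y\zeta_y^\top E/\|\zeta_y\|^2$ in the second, and try again. This lowers $\|E\|_F^2$ by more than $T^2$. Every trial takes $O(1)$ passes.

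For an accepted trial and any $u'\in\mathcal U$,

$$\begin{aligned}
\tfrac2T F(\tilde u)^\top(u^+-u')&\le\|u-u'\|^2-\|u^+-u'\|^2-\|u^+-u\|^2 &&\text{// projection defining }u^+\\
\tfrac2T(F(\tilde u)-F_E\zeta)^\top(\tilde u-u^+)&\le\|u^+-u\|^2-\|\tilde u-u^+\|^2-\|\zeta\|^2&&\text{// projection defining }\tilde u\\
\tfrac2T(F_E\zeta)^\top(\tilde u-u^+)&\le\|\zeta\|^2+\|\tilde u-u^+\|^2.&&\text{// acceptance test}
\end{aligned}$$

Add these inequalities and sum over $4T$ accepted trials. Since $\|u'\|^2\le2$, the average $(\bar v,\bar y)$ of the accepted points $\tilde u$ has duality gap at most $1/4$.

**2) Outer iteration.** With $\lambda=\bar y/\sqrt m$,

$$-\min_{\|v\|\le1}\ell(v,\bar y)=\|\nabla f+J^\top\lambda\|+\mathrm{pen}-\lambda^\top g.$$

If this is at most $1$, then $K(\theta,\lambda)\le1$ and we stop. Otherwise, smoothness gives

$$P(\theta+\bar v)-P(\theta)\le\max_y\ell(\bar v,y)+\tfrac12\le-\tfrac14,$$

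and we move to $\theta+\bar v$, keeping $B$. There are at most $4N+1$ outer iterations.

**3) Counting rejections.** Divide the outer iterations into epochs of length $T^3$. If $m\le T^4$, begin each epoch by setting $B=A$, at a cost of $m$ passes. Otherwise $\Gamma\le T^3$, and we begin with $B=0$. In both cases, $\|E\|_F\le T^3$ initially.

An outer step changes $A$ by at most $1$ in Frobenius norm. Hence $\|E\|_F\le2T^3$ throughout the epoch, and each outer step adds at most $4T^3$ to $\|E\|_F^2$. The epoch therefore has at most $(T^6+4T^6)/T^2=5T^4$ rejections, and it costs $O(T^4)$ passes. There are $O(1+N/T^3)$ epochs. $\square$

### 5.2 Proof of Theorem 3.2

*Proof of Theorem 3.2.* We construct a chain of hidden directions. Some of its links can be discovered only by solving a linear system. The matrix of these systems is replaced at regular intervals along the chain.

**1) Random matrices.** Let $\tau$ be a sufficiently large integer, and put $n=\tau^4$ and $k=\tau^3$. Let $\mathcal G(n,k)$ be the law on $n\times n$ matrices with density proportional to

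$$|\det A|^k\exp(-\|A\|_F^2/2).$$

This is the induced Ginibre ensemble (Fischmann et al., 2012). It is invariant under left and right orthogonal multiplication, and $AA^\top$ is Wishart with $n+k$ degrees of freedom.

Put $E=(e_1,\dots,e_k)$ and $X=\sqrt kA^{-1}E$. With probability at least $1/2$,

$$\|A\|\le3\sqrt n,\qquad\|A^{-1}\|\le C\sqrt n/k,\qquad\|X\|\le C.\tag{2}$$

The first estimate is the standard Gaussian norm bound. For the second, an $n\times(n+k)$ Gaussian matrix $W$ satisfies $\mathbb E\|W^+\|\le e\sqrt{n+k}/k$ (Halko et al., 2011, Proposition 10.2). The same bound gives the third, because $(E^\top(AA^\top)^{-1}E)^{-1}$ is a $k\times k$ Wishart matrix with $2k$ degrees of freedom.

Draw $A_1,\dots,A_B$ independently from $\mathcal G(n,k)$ conditioned on (2), and let $X_r$ correspond to $A_r$. For $z=(x,w)\in\mathbb R^n\times\mathbb R^k$, set

$$M_rz=\frac{k}{\sqrt n}\big(A_rx-\sqrt kEw\big).$$

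Since $k^2=n^{3/2}$,

$$\|M_r\|\le4k,\qquad\|M_rz\|\ge c\sqrt n\,\|x-X_rw\|.\tag{3}$$

Fix an absolute constant $R$ with $\|(X_ra,a)\|\le R$ whenever $\|a\|\le1$.

**2) Constraints.** Let $\kappa$ be a small absolute constant, with $1/\kappa$ an even integer. Until the final rescaling, constants $c,C$ do not depend on $\kappa$. Put $\ell=k/\kappa^2$ and $N_0=B\ell$.

Divide $(0,N_0)$ into $B$ *blocks* of length $\ell$, and call $(j-1,j)$ *cell $j$*. In the middle half of each block, mark $k$ cells. If $j$ is the $i$-th marked cell of block $r$, put $a_j=e_i$ and $x_j=X_re_i$. For unmarked cells, put $a_j=0$.

Let $\rho_r:\mathbb R\to[0,1]$ be smooth, supported inside block $r$, and equal to $1$ on its middle half, with $|\rho_r'|\le C/\ell$ and $|\rho_r''|\le C/\ell^2$. In any dimension, let $\pi$ be a smooth radial $1$-Lipschitz map with $\|\pi\|\le6$ and $\|D^2\pi\|\le C$ that is the identity on the ball of radius $5$. For a scalar variable $t$, define

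$$h(t,z)=\sum_r\rho_r(t)\,M_r\,k\pi(z/k).$$

By the theorem of Kashin (1977), there is an orthogonal $U$ such that $\|v\|_1+\|Uv\|_1\ge c\sqrt n\|v\|$ for all $v\in\mathbb R^n$. Assuming $m\ge4n$, take as constraints the coordinates of $\pm h$ and $\pm Uh$. Repeat each $\lfloor m/(4n)\rfloor$ times and pad with zeros.

By (3), every constraint has gradient norm at most $Ck$ and Hessian norm at most $C$. For either penalty and every $\lambda\in\Lambda$, there is a vector $\nu$ such that

$$\lambda^\top g=\nu^\top h,\qquad\|\nu\|\le1,\qquad\mathrm{pen}\ge c\|h\|/\sqrt n.\tag{4}$$

**3) Objective.** The full variable is $\theta=(t,z,Y_1,\dots,Y_{N_0})$, with $Y_j\in\mathbb R^D$. Draw independent uniform unit vectors $u_j\in\mathbb R^D$. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Write

$$y_j=u_j^\top\pi(Y_j),\qquad\sigma_j=\sigma(y_j),\qquad\sigma_0=1,\qquad\sigma_{N_0+1}=0.$$

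We need the following auxiliary functions.

- Let $\chi_0(t)=\int_0^t(1-\sigma(s))\,ds$. For $j\ge1$, let $\chi_j(t)=\int_{-\infty}^t[\sigma(s-j+1)-\sigma(s-j)]\,ds$, which lies in $[0,1]$.
- Let $\beta_j$ be translates of one smooth $[0,1]$-valued bump, with $\beta_j$ supported inside cell $j$ and equal to $1$ on $I_j=[j-\frac34,j-\frac12]$. Put $a(t)=\sum_j\beta_j(t)a_j$.
- Let $\Theta_j(x)=1-\sigma(4\|x-x_j\|)$ for marked cells, and $\Theta_j=1$ otherwise.
- Let $H(v)=\sqrt{1+\|v\|^2}-1$.

Define

$$\begin{aligned}
f(\theta)={}&H(w-a(t))+\tfrac12[\|z\|-R]_+^2+\tfrac12\sum_{j=1}^{N_0}[\|Y_j\|-1]_+^2+\kappa\Big(t-2\sum_{j=0}^{N_0}\chi_j(t)\sigma_j\Big)\\
&-\kappa^4\sum_{j=1}^{N_0}(y_j+6)\big(\sigma_j+\sigma_{j+1}+\beta_j(t)\Theta_j(x)\sigma_{j-1}\big).
\end{aligned}\tag{5}$$

Every summand has a $C$-Lipschitz gradient, and each $Y_j$ occurs in boundedly many summands. Near any point, only boundedly many summands vary with $(t,z)$. Hence $\nabla f$ is $C$-Lipschitz. Also, $P(0)=0$ and $\inf P\ge-CN_0$.

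Lemma 5.1 below shows that any output of accuracy $\kappa^5$ has $y_{N_0}\ge1/2$. We regard the output as one more query, and bound the probability of making such a query.

**4) Directions are discovered in order.** Consider an auxiliary oracle with a counter $j_*$, initially $0$. On a query, it increases the counter by one if $t$ lies in cell $j_*+1$ and either that cell is unmarked or $\|x-x_{j_*+1}\|<1/8$. It then answers with the true constraints and a truncated objective. The truncation sets $\sigma_j=0$ for $j>j_*$ and deletes the terms $j>j_*$ from the last sum in (5).

Up to and including the query that raises the counter to $j$, the queries do not depend on $u_j$. By concentration on the sphere, each has $y_j\ge1/4$ with probability at most $e^{-cD}$. Take $D=\lceil C\log(2(Q+1)N_0)\rceil$. With probability at least $0.9$, every query then has $y_j<1/4$ for all $j$ above the counter's value before that query.

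On this event, the auxiliary and true answers agree. Indeed, all those $\sigma_j$ vanish near the query point. The only other term that may have been deleted contains $\beta_j\Theta_j$, where $j$ is one above the old counter. It is deleted only when the counter does not increase. In that case the nonnegative function $\beta_j\Theta_j$ vanishes at the query, and so does its gradient.

Hence the true success probability is at most $0.1$ plus the probability that the auxiliary counter reaches $N_0$.

**5) Most blocks are expensive.** Fix all randomness except $A_r$. An auxiliary query with $t$ in block $r$ needs at most one proximity test and three products with $A_r$ or $A_r^\top$. Beyond this, the answers involve $A_r$ only through vectors $x_j$ whose tests have succeeded.

This is the game of Lemma 5.2. Conditioning on (2) at most doubles probabilities. So the probability of completing block $r$ with at most $n/48$ queries in that block is at most $1/50$.

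If $Q+1\le Bn/96$, reaching $N_0$ requires completing at least half of the blocks this cheaply. By Markov's inequality, this has probability at most $1/25$. Since $0.1+1/25<1/2$, we obtain

$$Q+1>Bn/96=\kappa^2\tau N_0/96.$$

**6) Parameters.** Rescale the instance so that $L=\epsilon=1$. Since $\kappa$ is fixed, its gradient bound is $C\tau^3$ and its initial gap is at most $CN_0$. Choose $\tau=\lfloor cT_{\rm avg}\rfloor$, so that $4\tau^4\le m$ and $C\tau^3\le\Gamma$. Take the largest $B$ with $CN_0\le N$. The assumption on $N$ gives $B\ge1$, so $N_0\ge cN$ and the theorem follows.

If this $\tau$ is too small for the construction, then $T_{\rm avg}\le C$. In that case, delete $z$, mark no cells, and set $g=0$. Lemma 5.1 and step 4 still apply. The counter rises by at most one per query, so $Q+1\ge N_0$. $\square$

**Lemma 5.1.** *Let $\kappa$ be sufficiently small and $\tau$ sufficiently large. Suppose that $\lambda\in\Lambda$ satisfies $\|\nabla f+J^\top\lambda\|\le\kappa^5$ and $\mathrm{pen}-\lambda^\top g\le\kappa^{10}$ at $\theta$. Then $y_{N_0}\ge1/2$.*

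*Proof.* **i) The variable $z$.** If $\|z\|>5k$, the $z$-gradient of the Lagrangian has norm at least $5k-R-4k-C$, which is impossible. So $k\pi(z/k)=z$. Let $r$ be the block containing $t$, or any block if there is none. The function

$$\mathcal L_0(z)=H(w-a(t))+\tfrac12[\|z\|-R]_+^2+\rho_r(t)\nu^\top M_rz$$

is convex and vanishes at $z^*=(X_ra(t),a(t))$. Its gradient at $z$ has norm at most $C\kappa^4$. Therefore

$$\mathcal L_0(z)\le C\kappa^4\|z-z^*\|\le C\kappa^4\big(2R+[\|z\|-R]_+\big).$$

The last term of $\mathcal L_0(z)$ equals $\lambda^\top g\ge\mathrm{pen}-\kappa^{10}$. It follows that

$$H(w-a(t))+\tfrac14[\|z\|-R]_+^2+\mathrm{pen}\le C\kappa^4.$$

With (2)–(4), this gives

$$\|z\|\le R+1,\qquad\|w-a(t)\|\le C\kappa^2,\qquad\|x-X_ra(t)\|\le C\kappa^2\ \text{ if }\rho_r(t)=1.\tag{6}$$

**ii) The variables $Y_j$.** Let $\varphi_j=-\partial f/\partial y_j$, treating the $y_j$ as separate variables in (5). All contributions to $\varphi_j$ are nonnegative, and

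$$\kappa^4(\sigma_j+\sigma_{j+1}+\beta_j\Theta_j\sigma_{j-1})\le\varphi_j\le C\kappa.$$

The constraints do not involve $Y_j$, so $\|\nabla_{Y_j}f\|\le\kappa^5$. This forces $\|Y_j\|<2$, and hence

$$\nabla_{Y_j}f=-\varphi_ju_j+[\|Y_j\|-1]_+\,Y_j/\|Y_j\|.$$

If $y_j<1/2$, then either the second term vanishes or $Y_j$ makes an angle above $60^\circ$ with $u_j$. In both cases $\varphi_j\le2\kappa^5$. Thus

$$y_j<\tfrac12\quad\Longrightarrow\quad\sigma_j+\sigma_{j+1}+\beta_j\Theta_j\sigma_{j-1}\le2\kappa.\tag{7}$$

**iii) The variable $t$.** Suppose that some $y_j<1/2$, and take the least such $j$. Then $\sigma_i=1$ for $i<j$. Induction using (7) gives $\sigma_i\le2\kappa$ for $i\ge j$.

We have $\sum_{i<j}\chi_i'=1-\sigma(t-j+1)$. By (6), the term $H$ contributes $O(\kappa^2)$ to the $t$-derivative. The constraints contribute at most $Ck\|z\|/\ell=O(\kappa^2)$. Hence

$$\partial_t(f+\lambda^\top g)=\kappa\big(2\sigma(t-j+1)-1\big)+O(\kappa^2).$$

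For small $\kappa$, this forces $t\in I_j$. Then $\beta_j=1$ and $a(t)=a_j$. If the cell is marked, (6) gives $\|x-x_j\|\le1/16$. In either case $\beta_j\Theta_j\sigma_{j-1}=1$, contradicting (7). $\square$

**Lemma 5.2.** *Let $n=\tau^4$, $k=\tau^3$, $A\sim\mathcal G(n,k)$ and $x_i=\sqrt kA^{-1}e_i$ for $i\in[k]$. In each round, a player may guess one $x_i$ and request three products with $A$ or $A^\top$. A guess at distance less than $1/8$ is a hit and reveals $x_i$. Any other guess is reported as a miss. For sufficiently large $\tau$, the probability of hitting every $x_i$ within $n/48$ rounds is at most $1/100$.*

*Proof.* We may assume that the player is deterministic.

**i) The hidden part of $A$.** A relation $Av=\alpha y$, with unit vectors $v,y$ and $\alpha>0$, puts $A$ in the form

$$\begin{pmatrix}\alpha&\gamma^\top\\0&A'\end{pmatrix}$$

in orthonormal bases beginning with $v$ and $y$. We use three operations.

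- **Right product.** If $v$ is prescribed, then $y$ is uniform, $\alpha^2\sim\chi^2_{n+k}$, and $A'\sim\mathcal G(n-1,k)$.
- **Left product.** This is the transpose of the previous case, with $y$ prescribed.
- **Solve.** If $y$ is prescribed in $Av=\alpha y$, then $v$ is uniform, $\alpha^2\sim\chi^2_{k+1}$, and $A'\sim\mathcal G(n-1,k+1)$.

In each case $\gamma$ is standard Gaussian, and the listed random objects are independent of it and of each other.

For $k=0$, the product statements follow from Gaussian rotation invariance. For the solve, the rows orthogonal to $y$ form an $(n-1)\times n$ Gaussian matrix with kernel spanned by $v$. Its restriction to $v^\perp$ is orthogonally invariant, with a Wishart Gram matrix of $n$ degrees of freedom, so it has law $\mathcal G(n-1,1)$. The remaining row is an independent Gaussian. For general $k$, reweight by $|\det A|^k=\alpha^k|\det A'|^k$.

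Let a referee record $(v,y,\alpha,\gamma)$. By triangularity, any later product or solve reduces to at most one operation of the same type on $A'$. For $b=(b^{(1)},b^{(2)})$, the component of $A^{-1}b$ orthogonal to $v$ is $A'^{-1}b'$, where

$$b'=\begin{cases}b^{(2)}&\text{after a right product or a solve},\\ b^{(2)}-\gamma b^{(1)}/\alpha&\text{after a left product}.\end{cases}\tag{8}$$

By induction, given the record, there is a hidden matrix $A'\sim\mathcal G(n',k')$. There are also known residuals $b_i$, initially $e_i$, such that $\sqrt kA'^{-1}b_i$ is the projection of $x_i$ onto a known subspace. With at most $n/16$ products and $k$ solves, we have $n'\ge n/2$ and $k\le k'\le2k$.

**ii) A modified game.** Before each guess, the referee solves for any unsolved index with $\|b_i\|\le1/2$, and repeats until none is left. Guesses for solved indices are scored correctly. All other guesses are declared misses. The player's view is now a function of the record.

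For an unsolved index, $\sqrt kA'^{-1}b_i$ has uniform direction and norm $\sqrt k\|b_i\|/\chi_{k'+1}$. This norm is at least $1/4$, except with probability $e^{-ck}$. The direction is at angle at least $30^\circ$ from any given vector, except with probability $e^{-cn}$. So the two games differ with probability at most $ne^{-ck}$.

**iii) A volume potential.** Let $V$ be the Gram determinant of the unsolved residuals, multiplied by the values $\|b_i\|^2$ at the times when the other indices were solved. Initially $V=1$. A solve projects the other residuals orthogonally to $b_i$, so it leaves $V$ unchanged. If all indices are solved, then $V\le4^{-k}$.

Suppose that $s\ge1$ indices are unsolved, and put $p=n'-s$. A product multiplies $V$ by a random factor $\omega$.

For a right product, $\omega$ is the squared distance of a uniform unit vector from the span of the residuals. Thus $\omega\sim\mathrm{Beta}(p/2,s/2)$ and $\mathbb E\omega^{-1}=(n'-2)/(p-2)$.

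For a left product, choose an orthonormal basis of that span in which only the first vector has a component along $y$. Call this component $\cos\psi$. By (8),

$$\omega=\|e\sin\psi-\gamma'\cos\psi/\alpha\|^2,$$

where $e$ is a unit vector and $\gamma'$ is standard Gaussian in $\mathbb R^p$.

For $Z\sim\mathcal N(\mu,I_p)$, we claim that

$$\mathbb E\|Z\|^{-2}\le\frac{p}{(p-2)\,\mathbb E\|Z\|^2}.\tag{9}$$

Indeed, $\|Z\|^2$ is $\chi^2_{p+2I}$ with $I$ Poisson of mean $\|\mu\|^2/2$. The left side of (9) is therefore $q=\mathbb E(p-2+2I)^{-1}$, and

$$1=(p-2)q+\|\mu\|^2\,\mathbb E(p+2I)^{-1}\ge\tfrac{p-2}{p}\,(p+\|\mu\|^2)\,q.$$

Since (9) is invariant under scaling,

$$\begin{aligned}
\mathbb E\omega^{-1}&\le\tfrac p{p-2}\,\mathbb E\big(\sin^2\psi+p\cos^2\psi/\alpha^2\big)^{-1}&&\text{// (9), given }\alpha\\
&\le\tfrac p{p-2}\,\mathbb E\big(\sin^2\psi+\alpha^2\cos^2\psi/p\big)&&\text{// convexity of }1/x\\
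&\le\tfrac{n'+k'}{p-2}.&&\text{// }\mathbb E\alpha^2=n'+k'\ge p
\end{aligned}$$

For both kinds of product, the conditional expectation of $\omega^{-1}$ is thus at most $1+16k/n$. After at most $n/16$ products, $\mathbb EV^{-1}\le e^k$. By Markov's inequality, all indices are solved with probability at most $(e/4)^k$. Finally, $(e/4)^k+ne^{-ck}\le1/100$ for large $\tau$. $\square$

### 5.3 Proof of Theorem 3.3

*Proof of Theorem 3.3.* Let $n=m+1$, $h_0=f$ and $h_i=f+g_i$, so that $P=\max_i h_i$. Take $T=T_{\max}$ in case i) and $T=1$ in case ii).

**1) An outer iteration.** If $\|\nabla f(\theta)\|>\Gamma+1$, a unit step along $-\nabla f(\theta)$ lowers $P$ by at least $1/2$, and we take it.

Otherwise, let $A$ have rows $\nabla h_i(\theta)^\top$, which have norm at most $3\Gamma$. Put

$$s_i=P(\theta)-h_i(\theta),\qquad r(v)=\frac{Av-s+\frac14\mathbf 1}{T},\qquad p=2+\ln n,\qquad H=16T\log_2(6n).$$

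A probability vector $\bar\lambda\in\mathbb R^n$ gives a multiplier in $\Lambda$ when its zeroth coordinate is dropped. The resulting score is $\|A^\top\bar\lambda\|^2+s^\top\bar\lambda$.

Starting from $z=0$, $y=\bar\lambda=0$ and $w=\mathbf 1/n$, repeat the following round.

**(a)** Define

$$\Psi(r)=\sum_i\frac{[y_i+w_ir_i]_+^2}{2w_i}+\frac{\|[r]_+\|_p^2}{2T}.$$

Find a point $v$ at which the gradient $e$ of

$$\tfrac12\|v-z\|^2+\Psi(r(v))\tag{10}$$

satisfies $\|e\|^2\le1/(4H)$.

**(b)** With $r=r(v)$, set

$$\lambda=\nabla\Psi(r)\ge0,\qquad\beta=\|[r]_+\|_p,\qquad\gamma=\min\Big\{1,\ \frac1\beta,\ \frac{T(1-\|\bar\lambda\|_1)}{\|\lambda\|_1}\Big\}.$$

A fraction with zero denominator is read as $+\infty$.

**(c)** Update $\bar\lambda\leftarrow\bar\lambda+\gamma\lambda/T$, $z\leftarrow-A^\top\bar\lambda$ and $y_i\leftarrow[y_i+\gamma w_ir_i]_+$. Then double each $w_i$ that is smaller than $y_i$.

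Stop when $\|\bar\lambda\|_1=1$ or $\sum\gamma\ge H$. By Lemma 5.3, this takes $O(T\log n)$ rounds and yields either a $1$-point or a step that lowers $P$ by $1/512$. There are therefore $O(N)$ outer iterations, and all steps have length at most $1$.

**2) An ideal run.** We first define a run that uses no sketch. In (a), it takes the exact minimizer of (10) and rounds it to the center of its cell in a cubic grid. The grid has side $\rho$ and a fresh uniform random shift.

The gradient of (10) is $O(\Gamma^2\log n)$-Lipschitz, by the smoothness bound on $\Psi$ in the proof of Lemma 5.4. So an inverse polynomial $\rho$ meets the requirement in (a).

A given minimizer lies within $\xi$ of a cell boundary with probability at most $2d\xi/\rho$. Choose an inverse polynomial $\xi$ so that, with probability at least $1-\delta/2$, this never happens in the ideal run. Here "polynomial" refers to $n,d,N,\Gamma$ and $1/\delta$.

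**3) The sketch.** Independently, draw $S\in\mathbb R^{d\times q}$ with i.i.d. $\mathcal N(0,1/q)$ entries, where

$$q=\big\lceil C(\Gamma/T)^2\log(2nN/\delta)\big\rceil.$$

In case i), divide the outer iterations into epochs of length $\lceil T^{3/2}\rceil$. In case ii), use one epoch. At the first point $\theta_0$ of each epoch, compute $J(\theta_0)S$ in $\min\{m,q\}$ passes.

At an iterate $\theta$, form the matrix $Y$ with rows $(\nabla f(\theta)+\nabla g_i(\theta_0))^\top S$, where $g_0=0$. The rows of $J(\theta)-J(\theta_0)$ have norm at most $T^{3/2}/2$, and they vanish in case ii).

The ideal run is independent of $S$, so we may apply Lemma 5.5 to the rows of $A$ and to these row differences. By a union bound, with probability at least $1-\delta/2$, every iterate at which the rounds are used satisfies

$$\big|\|S^\top A^\top x\|-\|A^\top x\|\big|\le\tfrac T2\|x\|_1\ \ \forall x\in\mathbb R^n,\qquad\max_i\|(AS-Y)_i\|\le T^{3/2}.\tag{11}$$

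**4) The actual run.** Use Lemma 5.4 to locate each minimizer within distance $\xi$, and round with the same grids. On the two events above, induction shows that every rounded point equals its ideal counterpart. The two runs then coincide, and each outer iteration costs $\tilde O(T)$ passes.

In case i), the choice of $T$ gives $\min\{m,q\}=\tilde O(T^{5/2})$. There are $O(1+N/T^{3/2})$ epochs, so the total cost is $\tilde O(NT+T^{5/2})$. In case ii), it is $\tilde O(N+\min\{m,\Gamma^2\})$. We abort if the relevant budget is exceeded. $\square$

**Lemma 5.3.** *Throughout the rounds (a)–(c), we have $\|z\|\le1$, $0\le y\le w$ and $\|w\|_1\le3$. There are $O(T\log n)$ rounds. If they end with $\|\bar\lambda\|_1=1$, the score of $\bar\lambda$ is at most $1$. Otherwise, $\bar v=\sum\gamma v/\sum\gamma$ satisfies $\|\bar v\|\le2$ and*

$$P(\theta+\bar v/32)\le P(\theta)-1/512.$$

*Proof.* Since $\gamma r_i\le1$, the update gives $y_i\le2w_i$. Doubling restores $y_i\le w_i$.

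Consider $V=\frac12\|z\|^2+\sum_iy_i^2/(2w_i)$. Put $u=A^\top\lambda/T$, so that $v=z-u+e$. As $\gamma\le1$,

$$\tfrac12\|z-\gamma u\|^2-\tfrac12\|z\|^2\le-\gamma u^\top v+\tfrac\gamma2\|e\|^2.$$

Let $\psi$ be the weighted sum in the definition of $\Psi$. Before doubling, the second part of $V$ changes by

$$\begin{aligned}
\psi(\gamma r)-\psi(0)&\le\gamma\nabla\psi(r)^\top r&&\text{// convexity}\\
&=\gamma\big(\lambda^\top r-\beta^2/T\big)&&\text{// the other term of }\Psi\text{ is 2-homogeneous}\\
&=\gamma u^\top v+\tfrac\gamma T\big(\tfrac14\|\lambda\|_1-s^\top\lambda-\beta^2\big).
\end{aligned}$$

Doubling $w_i$ lowers $V$ by $y_i^2/(4w_i)\ge w_i/4$, which is a quarter of the added weight. Summing over the rounds so far gives

$$\tfrac12\|A^\top\bar\lambda\|^2+s^\top\bar\lambda+\tfrac14(\|w\|_1-1)+\tfrac1T\sum\gamma\beta^2\le\tfrac14\|\bar\lambda\|_1+\tfrac{H+1}{8H}\le\tfrac12.\tag{12}$$

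All terms on the left are nonnegative. This proves the bounds on $z$, $w$ and the score.

A round with $\gamma=1/\beta<1$ adds more than $1/T$ to the last sum in (12), so there are at most $T/2$ such rounds. At most $H+1$ rounds have $\gamma=1$. Any other round is the last.

Now suppose that $\sum\gamma\ge H$. In each round, $\gamma r_i\le(y_i^+-y_i)/w_i$. These bounds sum to at most $2$ over a period in which $w_i$ is constant. Since $1/n\le w_i\le3$, there are at most $\log_2(6n)$ such periods. Hence $A\bar v\le s-\frac18\mathbf 1$.

Also, $\sum\gamma u=-z_{\rm final}$, so $\|\bar v\|\le1+1/H+\max\|e\|\le2$. For $\alpha=1/32$ and every $i$,

$$h_i(\theta+\alpha\bar v)-P(\theta)\le-s_i+\alpha\big(s_i-\tfrac18\big)+2\alpha^2\le-\tfrac1{512}.\qquad\square$$

**Lemma 5.4.** *Assume (11), and let $\xi\in(0,1/2)$. During one outer iteration, each minimizer of (10) can be located within distance $\xi$ using $O(\log n\log(1/\xi))$ passes, with $O(T)$ additional passes for the whole iteration.*

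*Proof.* **i) Geometry.** Put $\|r\|_w^2=\sum_iw_ir_i^2$ and

$$|r|_*=\max\{\|r\|_w,\ \|r\|_\infty/\sqrt T\}.$$

Let $|\cdot|$ be the dual norm. Since $\|w\|_1\le3$, we have $|r|_*\le2\|r\|_\infty$ and $\|x\|_1\le2|x|$.

The first part of $\Psi$ is $1$-smooth for $\|\cdot\|_w$. The function $\frac12\|[r]_+\|_p^2$ is $(p-1)$-smooth for $\|\cdot\|_p$, because its conjugate is $\frac12\|x\|_{p/(p-1)}^2$ restricted to $x\ge0$. As $\|r\|_p\le3\|r\|_\infty$, the function $\Psi$ is $M$-smooth for $|\cdot|_*$, with $M=1+9p$. Its conjugate $\Psi^*$ is therefore $1/M$-strongly convex for $|\cdot|$.

For the rest of the proof, divide $A$ and $Y$ by $T$. Write $r(v)=Av-b$ and $Z=AS-Y$. Then (11) gives

$$\big|\|S^\top A^\top x\|-\|A^\top x\|\big|\le|x|,\qquad\max_i\|Z_i\|\le\sqrt T.\tag{13}$$

A product with $Z$ or $Z^\top$ costs one pass. The dual of (10) is to minimize

$$F(x)=\tfrac12\|A^\top x-z\|^2+b^\top x+\Psi^*(x),$$

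and the primal solution is $v^*=z-A^\top x^*$. Since $\Psi^*(0)=0$, the gap $F(0)-\min F$ equals the minimum of (10). Evaluating (10) at $v=0$ and using Lemma 5.3 bounds this gap by $C$.

**ii) A trial step.** Start at $x=0$, and let $\mathsf N(\zeta)^2=\|Y^\top\zeta\|^2+|\zeta|^2$. Choose $\zeta$ to minimize the explicit convex function

$$\big(A(A^\top x-z)+b\big)^\top\zeta+\Psi^*(x+\zeta)+5\,\mathsf N(\zeta)^2.$$

Put $u_1=Y^\top\zeta$ and $u_2=Z^\top\zeta$. If $\|Zu\|_w>\|u\|$ for some $u\in\{u_1,u_2\}$, add $Zuu^\top/\|u\|^2$ to $Y$ and try again. Otherwise accept $x+\zeta$. A trial takes $O(1)$ passes, and we keep $Y$ throughout the outer iteration.

A rejection projects every row of $Z$ orthogonally to $u$. It preserves (13) and lowers $\sum_iw_i\|Z_i\|^2$ by more than $1$. This sum starts at no more than $T$. All weight doublings together add at most $2T$ to it. Hence there are at most $3T$ rejections in the outer iteration.

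**iii) Accepted steps.** For an accepted trial, (13) gives $|Zu_j|_*\le\|u_j\|$ for $j=1,2$. Then $\|u_2\|^2=\zeta^\top Zu_2\le|\zeta|\,\|u_2\|$, and so

$$\|A^\top\zeta\|\le\|Y^\top\zeta\|+2|\zeta|\le\sqrt5\,\mathsf N(\zeta).$$

Comparing the trial objective at $\zeta$ and at $0$ yields

$$F(x+\zeta)\le F(x)-\tfrac52\mathsf N(\zeta)^2.\tag{14}$$

By the optimality condition for $\zeta$, the function $F$ has a subgradient at $x+\zeta$ of the form

$$\eta=AA^\top\zeta-10Yu_1-10\eta_0,\qquad|\eta_0|_*\le|\zeta|.$$

For any $\zeta'$, the identity $Y=AS-Z$ and (13) show that $\zeta'^\top Yu_1$ is at most $(\|A^\top\zeta'\|+2|\zeta'|)\|u_1\|$ in absolute value. Therefore

$$\begin{aligned}
F(x+\zeta+\zeta')-F(x+\zeta)&\ge\eta^\top\zeta'+\tfrac12\|A^\top\zeta'\|^2+\tfrac1{2M}|\zeta'|^2\qquad\text{// strong convexity}\\
&\ge-C\,\mathsf N(\zeta)\big(\|A^\top\zeta'\|+|\zeta'|\big)+\tfrac12\|A^\top\zeta'\|^2+\tfrac1{2M}|\zeta'|^2\\
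&\ge-CM\,\mathsf N(\zeta)^2.
\end{aligned}$$

Together with (14), this shows that each accepted step multiplies $F-\min F$ by at most $1-c/M$. Finally,

$$\tfrac12\|(z-A^\top x)-v^*\|^2\le F(x)-\min F,$$

so $O(M\log(1/\xi))$ accepted steps suffice. $\square$

**Lemma 5.5** (Matrix deviation inequality; Liaw et al., 2017). *Let $S\in\mathbb R^{d\times q}$ have i.i.d. $\mathcal N(0,1/q)$ entries. Let $X$ be the convex hull of $\pm a_1,\dots,\pm a_n$, where the $a_i$ are fixed vectors of norm at most $R$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,*

$$\sup_{x\in X}\big|\|S^\top x\|-\|x\|\big|\le\frac{CR\big(\sqrt{\log(2n)}+u\big)}{\sqrt q}.$$

This is their inequality applied to a set of radius at most $R$ and Gaussian width at most $R\sqrt{2\log(2n)}$.
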